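\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\scalar}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{abstract}
We give a short and elementary proof of the approximate Shearer inequality of Caputo, Chen and Parisi for $q$-valued spin systems whose interaction matrix is positive semidefinite with largest eigenvalue at most $1-\delta$. The proof covers all $\delta\in[0,1]$, all external fields and all block weights. An estimate for product measures, which follows from H\"older's inequality and Hoeffding's lemma, is transferred to the Gibbs measure by differentiating one explicit function at a maximum point. No stochastic localization, Gaussian integration or log-Sobolev inequality is needed. For $\delta>0$, the argument also improves the constant $1/\delta$ to $\gamma+(1-\gamma)/\delta$, where $\gamma$ is the minimum covering probability of the blocks.
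\end{abstract}

\title[Entropy factorizations using a maximum principle]{Factorizations of Relative Entropy\\ Using a Maximum Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

A basic example of a spin system is the Potts model on a graph $(V,E)$ with $n$ vertices, which gives a coloring $\sigma\in[q]^V$ the probability
\[
\mu(\sigma)\propto\exp\Big(2\beta\sum_{ij\in E}\mathbf 1_{\sigma_i=\sigma_j}+\sum_{i\in V}\psi_i(\sigma_i)\Big).
\]
A block dynamics for $\mu$ repeatedly picks a random set of vertices and resamples its spins given the others. Suppose that each vertex is picked with probability at least $\gamma$. When $\beta=0$, Shearer's inequality shows that one update removes at least a fraction $\gamma$ of the relative entropy with respect to $\mu$. The entropy factorizations of \cite{CP} extend this property, up to a constant, to interacting spins. On graphs of bounded degree they were derived from spectral independence and marginal bounds in \cite{CLV,BCCPSV}. Guo and Pan \cite{GP} recently removed the dependence on the degree from that implication.

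A different sufficient condition, introduced by Bauerschmidt and Bodineau \cite{BB}, involves only the spectrum of the interaction matrix. Under this condition, the spectral gap and the entropy decay of the Ising Glauber dynamics were estimated in \cite{EKZ,AJKPV,CE}. Caputo, Chen and Parisi \cite[Theorem 2.2]{CCP} then obtained the factorization for arbitrary blocks and any number of colors, up to and including the boundary of the spectral condition. Their proof uses stochastic localization \cite{Eldan,CE}; see also \cite{BBD}. It requires It\^o calculus, the entropic stability estimates of \cite{CE}, and a covariance bound along the process, which comes from the Brascamp--Lieb variance inequality.

The simplest alternative we know of follows \cite{BB}. One writes $\mu$ as a mixture of product measures by a Gaussian integration, obtains a log-Sobolev inequality for the mixing measure from the Bakry--\'Emery theorem \cite{BE}, and transfers it back to the spins. For two-valued spins and single-site updates, this was recently carried out by Kumar, Sarkar, Tian and Zhu \cite[Appendix C.2]{KSTZ} and by Genovese, Mikulincer and Piana \cite{GMP}. Like the proof in \cite{CCP}, this route rests on a functional inequality for log-concave measures in Euclidean space.

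Here we prove \cite[Theorem 2.2]{CCP} without any such input, and without decomposing $\mu$. We work with the dual form of the factorization, an inequality of H\"older type, and insert in it a free linear term $\scalar{u}{\eta}$ at the price of a quadratic penalty in $u$. For product measures the resulting estimate is immediate (Lemma \ref{lem:product}). It persists as the interaction is turned on, by the first and second derivative tests at a maximum point (Lemma \ref{lem:max}). The vanishing of the gradient in $u$ does the work of both the covariance bound and entropic stability. The same two steps give a better constant, and they apply to multicomponent systems. We do not revisit the results of \cite{CCP} that need model-specific covariance bounds, namely those on tree uniqueness and the $O(\sqrt n)$ constant for the critical Curie--Weiss model.

The individual tools are classical. The duality is that of Carlen and Cordero-Erausquin \cite{CC}, the dual form of Shearer's inequality is due to Finner \cite{Finner}, and the near-critical case uses the perturbation argument of Holley and Stroock \cite{HS}. The interpolation in the interaction strength is the one underlying \cite{CE,BBD}. Lemma \ref{lem:max} is a finite-state version of Borell's maximum principle method for Gaussian inequalities \cite{Borell,BH}; see Remark \ref{rem:PL}. Maximum principles have also been used recently to prove correlation inequalities for ferromagnets \cite{ABBD,Ho}. Our contribution is the choice of the inequality to be propagated, and the resulting proof.

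\section{Setting and main results}

\subsection{Spin system}
Let $V=[n]$ and $\Omega=[q]^V$, with $q\ge2$. We study the Gibbs measures
\begin{equation}\label{eq:gibbs}
\mu(\sigma)\propto\exp\Big(\sum_{i,j=1}^n\varphi_{i,j}(\sigma_i,\sigma_j)+\sum_{i=1}^n\psi_i(\sigma_i)\Big),\qquad\sigma\in\Omega,
\end{equation}
where the self potentials $\psi_i$ and the pair interactions $\varphi_{i,j}$ are real valued, and $\varphi_{i,j}(a,b)=\varphi_{j,i}(b,a)$. The \emph{interaction matrix} is the symmetric $qn\times qn$ matrix $\Gamma(i,a;j,b)=\varphi_{i,j}(a,b)$. Its largest eigenvalue is denoted by $\lambda(\Gamma)$.

\subsection{Entropy factorizations}
For $f\ge0$, put $\Ent f=\Ent_\mu f=\mu(f\log f)-\mu(f)\log\mu(f)$. For $A\subset V$, let $\mu_Af$ and $\Ent_Af$ be the expectation and the entropy of $f$ given the spins outside $A$. We shall use the chain rule
\begin{equation}\label{eq:chain}
\Ent f=\mu(\Ent_Af)+\Ent(\mu_Af),
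\end{equation}
and the following consequence of Jensen's inequality: if $\mu(f)=1$ and $g>0$, then
\begin{equation}\label{eq:jensen}
\mu(f\log g)\le\Ent f+\log\mu(g).
\end{equation}
Let $\cW$ be the set of probability vectors $\alpha=(\alpha_A,\,A\subset V)$. The minimum covering probability of $\alpha$ is $\gamma(\alpha)=\min_i\sum_{A\ni i}\alpha_A$.

\begin{definition}
The \emph{$\alpha$-entropy factorization} with constant $C$ is the inequality
\begin{equation}\label{eq:fact}
\gamma(\alpha)\Ent f\le C\sum_{A\subset V}\alpha_A\,\mu(\Ent_Af)\qquad\text{for all }f\ge0.
\end{equation}
The \emph{strong approximate Shearer inequality} with constant $C$ means that \eqref{eq:fact} holds for all $\alpha\in\cW$, and remains true when arbitrary self potentials are added to $\mu$.
\end{definition}

By \eqref{eq:chain} and convexity, \eqref{eq:fact} implies that the block dynamics $\sum_A\alpha_A\mu_A$ contracts entropy by the factor $1-\gamma(\alpha)/C$.

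\subsection{Main results}
The first assertion below is \cite[Theorem 2.2]{CCP}. The second is the refinement given by our proof.

\begin{theorem}\label{th:main}
Let $\Gamma$ be positive semidefinite with $\lambda(\Gamma)\le1-\delta$, where $\delta\in[0,1]$. Then $\mu$ satisfies the strong approximate Shearer inequality with constant
\[
C=\begin{cases}ne^{1-\delta n},&0\le\delta<1/n,\\ 1/\delta,&1/n\le\delta\le1.\end{cases}
\]
Moreover, if $\delta>0$, then for all self potentials and all $\alpha\in\cW$ the $\alpha$-entropy factorization holds with constant
\begin{equation}\label{eq:Calpha}
C_\alpha=\gamma(\alpha)+\frac{1-\gamma(\alpha)}{\delta}\le\frac1\delta.
\end{equation}
\end{theorem}

The Curie--Weiss model attains \eqref{eq:Calpha} in the limit $n\to\infty$ with $\delta\in(0,1)$ fixed; see Remark \ref{rem:sharp}.

\subsection{Generalizations to a multicomponent system}
Now let $V$ be a disjoint union of finite sets $V_1,\dots,V_n$, and let $\mu_i$ be any probability measure on $[q_i]^{V_i}$. Define $\mu$ by reweighting $\otimes_i\mu_i$ with an exponential factor as in \eqref{eq:gibbs}, where the sums run over all vertices of $V$, and let $\Gamma$ be the corresponding interaction matrix. Choose $R>0$ such that, for each $i$, the covariance matrix of the indicators $(\mathbf 1_{\sigma_x=a})_{x\in V_i,a\in[q_i]}$ has largest eigenvalue at most $R/2$ under $\mu_i$ with arbitrary self potentials added. Our argument also gives the following result, which is Theorem 2.8 and the first assertion of Theorem 2.9 in \cite{CCP}.

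\begin{theorem}\label{th:multi}
Let $\Gamma$ be positive semidefinite with $R\lambda(\Gamma)<1$.
\begin{enumerate}
\item[(a)] If $\alpha$ is supported on unions of the sets $V_i$, then \eqref{eq:fact} holds with $C=(1-R\lambda(\Gamma))^{-1}$.
\item[(b)] If every $\mu_i$ satisfies the strong approximate Shearer inequality with constant $C_0\ge1$, then $\mu$ satisfies it with constant $C_0(1-R\lambda(\Gamma))^{-1}$.
\end{enumerate}
\end{theorem}

\section{Proof of Theorem \ref{th:main}}\label{sec:proof}

\subsection{Reduction to binary spins}
As in \cite{CCP}, identify $\sigma$ with the vector $\eta\in\R^{qn}$ given by $\eta^i_a=\mathbf 1_{\sigma_i=a}$. Its Euclidean norm satisfies $|\eta|^2=n$. Set $Q(x)=\scalar{x}{\Gamma x}$ for $x\in\R^{qn}$. Let $\cK$ be the set of all product probability measures $\pi=\otimes_i\pi_i$ on $\Omega$, with zero masses allowed. Then $\mu\propto e^{Q}\pi$ for some $\pi\in\cK$. The set $\cK$ is compact, and it is stable under the tilts
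\[
\cT_h\pi(\eta)\propto e^{\scalar h\eta}\pi(\eta),\qquad h\in\R^{qn}.
\]

Fix $\alpha\in\cW$, write $\gamma=\gamma(\alpha)$, and assume for now that $\gamma,\delta\in(0,1)$. Define
\begin{equation}\label{eq:kappa}
\kappa=\frac{\gamma\delta}{1-\gamma+\gamma\delta}.
\end{equation}
Then $0<\kappa<\gamma$ and $\gamma-\kappa=\gamma(1-\delta)(1-\kappa)$, so that
\begin{equation}\label{eq:c}
c:=\frac1{4(\gamma-\kappa)}+\frac1{4\kappa}=\frac1{4\kappa(1-\kappa)(1-\delta)}.
\end{equation}
For each $A\subset V$, fix a function $g_A>0$ on $\Omega$ that does not depend on the spins in $A$, and put $G=\prod_Ag_A^{\alpha_A}$. Writing $\|g\|_{\nu,p}=\nu(g^p)^{1/p}$, our goal is the dual form of the factorization,
\begin{equation}\label{eq:dual}
\|G\|_{\mu,\frac1{1-\kappa}}\le\prod_A\mu(g_A)^{\alpha_A}.
\end{equation}

\subsection{Product estimate}
Recall Hoeffding's lemma \cite{Hoeffding}: a centered random variable $X$ with values in an interval of length $r$ satisfies $\mathbb E e^{X}\le e^{r^2/8}$.

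\begin{lemma}\label{lem:product}
For all $\pi\in\cK$ and $u\in\R^{qn}$,
\begin{equation}\label{eq:product}
\big\|Ge^{\scalar u\eta}\big\|_{\pi,\frac1{1-\kappa}}\;\big\|e^{-\scalar u\eta}\big\|_{\pi,\frac1\kappa}\le e^{c|u|^2}\prod_A\pi(g_A)^{\alpha_A}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\pi_i(\cdot)$ denote integration over the $i$-th spin. The functions $g_A$ with $A\ni i$ do not depend on this spin, and $\sum_{A\not\ni i}\alpha_A\le1-\gamma$. H\"older's inequality therefore gives
\begin{equation}\label{eq:onesite}
\pi_i\Big(\prod_Ag_A^{\alpha_A/(1-\gamma)}\Big)\le\prod_A\pi_i(g_A)^{\alpha_A/(1-\gamma)}.
\end{equation}
The function $\pi_i(g_A)$ again does not depend on the spins in $A$. Iterating over $i$ yields Finner's inequality
\begin{equation}\label{eq:finner}
\|G\|_{\pi,\frac1{1-\gamma}}\le\prod_A\pi(g_A)^{\alpha_A}.
\end{equation}
Next, $\ell=\scalar u\eta-\pi(\scalar u\eta)$ is a sum of $n$ independent centered variables. The range of the $i$-th has squared length $\max_{a,b}(u^i_a-u^i_b)^2\le2\sum_a(u^i_a)^2$. By Hoeffding's lemma,
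\begin{equation}\label{eq:hoeffding}
\|e^{\pm\ell}\|_{\pi,p}\le e^{p|u|^2/4},\qquad p>0.
\end{equation}
The left side of \eqref{eq:product} is unchanged when $\scalar u\eta$ is replaced by $\ell$. By H\"older's inequality, it is at most
\[
\|G\|_{\pi,\frac1{1-\gamma}}\;\|e^{\ell}\|_{\pi,\frac1{\gamma-\kappa}}\;\|e^{-\ell}\|_{\pi,\frac1\kappa}.
\]
Now apply \eqref{eq:finner}, \eqref{eq:hoeffding} and \eqref{eq:c}.
\end{proof}

\subsection{Maximum principle}
The next lemma uses no property of $\cK$ other than compactness and stability under tilts.

\begin{lemma}\label{lem:max}
Let $\Gamma$ be positive semidefinite, and let $\kappa\in(0,1)$ and $c>0$ satisfy $4c\kappa(1-\kappa)\lambda(\Gamma)\le1$. If \eqref{eq:product} holds for all $\pi\in\cK$ and all $u$, then \eqref{eq:dual} holds for every probability measure $\mu\propto e^Q\pi$ with $\pi\in\cK$.
\end{lemma}

\begin{proof}
Let the index $j$ range over the subsets $A\subset V$ and two further symbols $+$ and $-$. Set
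\begin{gather*}
g_+=\big(Ge^{\scalar u\eta}\big)^{1/(1-\kappa)},\qquad g_-=e^{-\scalar u\eta/\kappa},\\
a_+=1-\kappa,\qquad a_-=\kappa,\qquad a_A=-\alpha_A,
\end{gather*}
and note that $\sum_ja_j=0$. For $t\in[0,1)$, $\pi\in\cK$ and $u\in\R^{qn}$, define
\[
\Phi(t,\pi,u)=\sum_ja_j\log\pi\big(e^{tQ}g_j\big)-\frac{c|u|^2}{1-t}.
\]
The hypothesis \eqref{eq:product} says that $\Phi\le0$ at $t=0$. We claim that $\Phi\le0$ everywhere. Taking $u=0$ and $t\uparrow1$ then gives \eqref{eq:dual}, since the normalization of $\mu$ cancels by $\sum_ja_j=0$.

Suppose the claim fails. Then, for some $T<1$ and $\varepsilon>0$, the continuous function $\Phi-\varepsilon t$ takes a positive value on $[0,T]\times\cK\times\R^{qn}$. The sum over $j$ is $O(1+|u|)$ uniformly in $t$ and $\pi$, so $\Phi\to-\infty$ uniformly as $|u|\to\infty$. Hence $\Phi-\varepsilon t$ attains a positive maximum at some point $(t,\pi,u)$, and necessarily $t>0$. At this point, let $\rho_j$ be the probability measure proportional to $e^{tQ}g_j\pi$. Let $m_j$ and $\Sigma_j$ be the mean and the covariance matrix of $\eta$ under $\rho_j$. We vary the three arguments in turn.

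First, the gradient in $u$ vanishes:
\begin{equation}\label{eq:du}
m_+-m_-=\frac{2c\,u}{1-t}.
\end{equation}
Second, $h\mapsto\Phi(t,\cT_h\pi,u)$ is maximal at $h=0$. Since $\sum_ja_j=0$, this function equals $\sum_ja_j\log\rho_j(e^{\scalar h\eta})$ plus a constant. Its gradient at $0$ vanishes and its Hessian there is negative semidefinite:
\begin{equation}\label{eq:dh}
\sum_A\alpha_Am_A=(1-\kappa)m_++\kappa m_-,\qquad\sum_ja_j\Sigma_j\preceq0.
\end{equation}
Third, since $t>0$, the $t$-derivative of $\Phi-\varepsilon t$ is nonnegative:
\begin{equation}\label{eq:dt}
\sum_ja_j\rho_j(Q)\ge\frac{c|u|^2}{(1-t)^2}+\varepsilon.
\end{equation}

On the other hand, $\rho_j(Q)=Q(m_j)+\tr(\Gamma\Sigma_j)$. As $\Gamma$ is positive semidefinite, \eqref{eq:dh} gives $\sum_ja_j\tr(\Gamma\Sigma_j)\le0$. Using next the convexity of $Q$ with \eqref{eq:dh}, and then \eqref{eq:du}, we find
\begin{align*}
\sum_ja_j\rho_j(Q)&\le(1-\kappa)Q(m_+)+\kappa Q(m_-)-\sum_A\alpha_AQ(m_A)\\
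&\le(1-\kappa)Q(m_+)+\kappa Q(m_-)-Q\big((1-\kappa)m_++\kappa m_-\big)\\
&=\kappa(1-\kappa)\,Q(m_+-m_-)\\
&\le\kappa(1-\kappa)\lambda(\Gamma)\,\frac{4c^2|u|^2}{(1-t)^2}\le\frac{c|u|^2}{(1-t)^2}.
\end{align*}
This contradicts \eqref{eq:dt}.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}\label{sec:end}
By continuity it suffices to consider $f>0$. We first prove the bound \eqref{eq:Calpha}. It is trivial if $\gamma=0$, and also if $\gamma=1$, since then $\alpha_V=1$. The case $\delta=1$ follows by letting $\delta\uparrow1$. We may thus assume that $\gamma,\delta\in(0,1)$, in which case Lemma \ref{lem:product}, Lemma \ref{lem:max} and \eqref{eq:c} give \eqref{eq:dual}.

Normalize $\mu(f)=1$ and choose $g_A=\mu_Af$. Then $\mu(g_A)=1$, so \eqref{eq:dual} reads $\mu(G^{1/(1-\kappa)})\le1$. By \eqref{eq:jensen},
\[
\sum_A\alpha_A\Ent(\mu_Af)=(1-\kappa)\,\mu\big(f\log G^{1/(1-\kappa)}\big)\le(1-\kappa)\Ent f.
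\]
By \eqref{eq:chain}, this is the same as $\kappa\Ent f\le\sum_A\alpha_A\,\mu(\Ent_Af)$. Since $\gamma/\kappa=C_\alpha$, we have proved \eqref{eq:Calpha}, and with it the constant $1/\delta$ for every $\delta\in(0,1]$.

It remains to treat $0\le\delta<1/n$. Put $s=(1-\frac1n)/(1-\delta)\in[0,1)$, and let $\mu'$ be the Gibbs measure with $\Gamma$ replaced by $s\Gamma$. Since $\lambda(s\Gamma)\le1-\frac1n$, the measure $\mu'$ satisfies \eqref{eq:fact} with constant $n$. On $\Omega$ we have $0\le(1-s)Q\le(1-s)(1-\delta)n=1-\delta n$. Hence, with $z=\mu'(e^{(1-s)Q})$,
\begin{equation}\label{eq:compare}
\mu'\le z\mu\le e^{1-\delta n}\mu'.
\end{equation}
Now observe that
\[
D_A(\mu):=\mu(\Ent_Af)=\min_g\mu\big(f\log(f/g)-f+g\big),
\]
where $g$ ranges over the positive functions that do not depend on the spins in $A$. The minimum is attained at $g=\mu_Af$, and $D_V(\mu)=\Ent f$. The integrand is nonnegative, so the inequalities \eqref{eq:compare} pass to each $D_A$. Therefore
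\begin{align*}
\gamma\,zD_V(\mu)\le e^{1-\delta n}\gamma D_V(\mu')
&\le ne^{1-\delta n}\sum_A\alpha_AD_A(\mu')\\
&\le ne^{1-\delta n}\sum_A\alpha_A\,zD_A(\mu).
\end{align*}
Dividing by $z$ completes the proof. \qed

\medskip
The following two remarks are not needed for the proof.

\begin{remark}\label{rem:sharp}
Take $q=2$, $\psi_i=0$ and $\Gamma(i,a;j,b)=\frac\beta n\mathbf 1_{a=b}$, so that $\lambda(\Gamma)=\beta=1-\delta\in(0,1)$. Then $\mu\propto e^{\beta S^2/(2n)}$, where $S=\sum_i(\eta^i_1-\eta^i_2)$. Expanding \eqref{eq:fact} at $f=1+\varepsilon S$ gives the same inequality for the variances of $S$. Given the spins outside a set $A$ of size $k\ge1$, the interaction matrix has largest eigenvalue $\beta k/n$. Theorem \ref{th:main} with single-site weights thus yields $\Var_AS\le k/(1-\beta k/n)$. Consequently, if $\alpha$ is uniform on the sets of size $k$, any constant in \eqref{eq:fact} satisfies
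\[
C\ge(1-\beta k/n)\,\frac{\Var S}{n}.
\]
The variable $S/\sqrt n$ converges in law to a centered Gaussian of variance $1/\delta$ \cite{EN}, so $\liminf_n\Var S/n\ge1/\delta$. If $k/n\to\gamma$, we obtain $\liminf_nC\ge(1-\beta\gamma)/\delta=\gamma+(1-\gamma)/\delta$, which matches \eqref{eq:Calpha}.
\end{remark}

\begin{remark}\label{rem:PL}
Lemma \ref{lem:max} can also be read off from the Pr\'ekopa--Leindler inequality, which explains the form of \eqref{eq:product}. Let $B=(2\Gamma)^{1/2}$ and $W_g(y)=\pi(ge^{\scalar{By}\eta})$. The standard Gaussian average of $W_g$ is $\pi(ge^Q)$. For $y=(1-\kappa)y_1+\kappa y_0$, applying \eqref{eq:product} to $\cT_{By}\pi$ and $u=\kappa(1-\kappa)B(y_1-y_0)$ gives
\[
W_{G^{1/(1-\kappa)}}(y_1)^{1-\kappa}\,W_1(y_0)^\kappa\le e^{\kappa(1-\kappa)|y_1-y_0|^2/2}\prod_AW_{g_A}(y)^{\alpha_A}.
\]
This is the hypothesis of the Pr\'ekopa--Leindler inequality for the Gaussian measure. Its conclusion, followed by H\"older's inequality, is \eqref{eq:dual}. The proof of Lemma \ref{lem:max} corresponds to the heat flow proofs of these inequalities in \cite{Borell,BH}. Here all functions are finite sums and $\cK$ is compact, so no regularization is required.
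\end{remark}

\section{Proof of Theorem \ref{th:multi}}

Encode configurations by their indicator vectors $\eta$ as before, and let $\cK$ be the closure of the set of tilts of $\otimes_i\mu_i$. This set is compact and stable under tilts, so Lemma \ref{lem:max} applies to it. In this section, put $\gamma=\gamma(\alpha)$ in case (a) and $\gamma=\gamma(\alpha)/C_0$ in case (b). The cases $\gamma\in\{0,1\}$ are again trivial. We check the two inputs of Lemma \ref{lem:product}. By continuity, it suffices to do so when $\pi=\otimes_i\pi_i$ with each $\pi_i$ a tilt of $\mu_i$.

The Hessian of $h\mapsto\log\pi(e^{\scalar h\eta})$ is the covariance matrix of $\cT_h\pi$. It is block diagonal, with eigenvalues at most $R/2$. By Taylor's formula, \eqref{eq:hoeffding} holds with $|u|^2$ replaced by $R|u|^2$.

To obtain \eqref{eq:finner}, it suffices to prove \eqref{eq:onesite}, where $\pi_i$ now integrates over the $i$-th component. In case (a), this is H\"older's inequality as before. In case (b), freeze the other components and set $f=G^{1/(1-\gamma)}/\pi_i(G^{1/(1-\gamma)})$. Let $f_A$ be the expectation of $f$ under $\pi_i$ given the spins in $V_i\setminus A$. The sets $A\cap V_i$ cover each vertex of $V_i$ with probability at least $\gamma(\alpha)$. The assumption on $\mu_i$ and \eqref{eq:chain} thus give $\sum_A\alpha_A\Ent_{\pi_i}f_A\le(1-\gamma)\Ent_{\pi_i}f$. It follows that
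\begin{align*}
(1-\gamma)\log\pi_i\big(G^{1/(1-\gamma)}\big)&=\sum_A\alpha_A\,\pi_i(f\log g_A)-(1-\gamma)\Ent_{\pi_i}f\\
&\le\sum_A\alpha_A\big[\pi_i(f_A\log g_A)-\Ent_{\pi_i}f_A\big]\\
&\le\sum_A\alpha_A\log\pi_i(g_A),
\end{align*}
where the last step is \eqref{eq:jensen}. This proves \eqref{eq:onesite}.

Now take $0<\delta<1-R\lambda(\Gamma)$, and define $\kappa$ and $c$ by \eqref{eq:kappa} and \eqref{eq:c}. The last step in the proof of Lemma \ref{lem:product} gives \eqref{eq:product} with $Rc$ in place of $c$. Since $4Rc\,\kappa(1-\kappa)\lambda(\Gamma)\le1$, Lemma \ref{lem:max} gives \eqref{eq:dual}. As in Section \ref{sec:end},
\[
\sum_A\alpha_A\,\mu(\Ent_Af)\ge\kappa\Ent f\ge\gamma\delta\Ent f\qquad\text{for all }f\ge0.
\]
The self potentials were arbitrary, so letting $\delta\uparrow1-R\lambda(\Gamma)$ proves both assertions. \qed

\end{document}
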